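\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{algo}{Algorithm}[section]
\newtheorem{ex}{Example}[section]
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{The Cost of Denoising a Sample from a Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}

Let $\M\subset\R^d$ be an unknown compact $\mathcal{C}^\beta$ manifold of dimension $d'<d$, observed through $n$ points of which a proportion $\alpha_n$, bounded away from one, is uniform noise. We ask how many points can be kept if all the noise has to be eliminated. Put $\lambda_n=\alpha_n n^{1-\beta(d-d')/d'}$. We show that the manifold points can be identified exactly if and only if $\lambda_n\to0$, and that in general the largest noise-free subsample one can select has minimax order $n(1+\lambda_n)^{-d'/d}$. The work has two parts. In the first we construct a procedure that attains these rates, and whose control of the noise holds for every sample size with no assumption on the manifold. In the second we prove that no procedure does better.

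\section{Introduction}

Several methods of geometric inference need observations that lie exactly on the set being studied. One of them is the test of Aaron, Cholaquidis \& Cuevas \cite{ACC} for the emptiness of the interior, whose answer can be changed by a few stray points. Picado \& Oliveira \cite{PO} considered samples in which a proportion $\alpha_n\sim n^{-y}$ of the points is uniform noise, and proposed to clean them before testing, by thresholding the distance to the empirical measure of Chazal, Cohen-Steiner \& M\'erigot \cite{CCM}. Their Theorem 4.5 gives conditions for every noise point to be eliminated with probability tending to one. For a manifold $\M$ of dimension $d'$ in $\R^d$, the first and third of those conditions force
\begin{equation}\label{old}
y>1-\frac{2(d-d')}{d(d'+2)}.
\end{equation}
The theorem does not say how many points of $\M$ survive. Since the noise can always be eliminated by discarding the whole sample, it is natural to ask \emph{how much of the sample must be sacrificed to eliminate all the noise}.

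Earlier work on this kind of noise deals mainly with the points that are far from $\M$. Arias-Castro \cite{AC} and Arias-Castro, Chen \& Lerman \cite{ACL} identify the outliers, even when they are much more numerous than here, assuming that their distance to $\M$ is of larger order than $(\log n/n)^{1/d'}$ and $(\log n/n)^{2/d'}$, respectively. The second paper also discusses smoother surfaces. Genovese, Perone-Pacifico, Verdinelli \& Wasserman \cite{GPVW} estimate a $\mathcal{C}^2$ manifold under uniform noise with Hausdorff error $(\log n/n)^{2/d'}$, and Kim \& Zhou \cite{KZ} show that the logarithm is necessary. The closest result is the decluttering procedure of Aamari \& Levrard \cite{AL18}, which keeps the manifold points and removes the noise outside a tube of this same width. Such a tube contains no noise when $n\alpha_n(\log n/n)^{2(d-d')/d'}\to0$. We are not aware of a necessary condition, nor of a result on noise-free subsamples when the tube does contain noise.

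We answer the question for every smoothness $\beta>1$, in terms of
$$\lambda_n=\alpha_n\,n^{1-\beta(d-d')/d'}.$$
Nothing has to be sacrificed if and only if $\lambda_n\to0$. This condition has no logarithm, so it does not follow from the Hausdorff rate. In general, the number of points that can be kept is of order
$$\min\left\{n,\ \alpha_n^{-d'/d}\,n^{(\beta+1)(d-d')/d}\right\}.$$
The precise statement is Theorem \ref{main}, which also describes what is gained by tolerating a given number of noise points.

The rate may be understood as follows. With $h=n^{-1/d'}$, the sample locates a typical point of $\M$ up to $h^\beta$, and about $\lambda_n$ noise points are this close to $\M$. When $\lambda_n$ is large, avoiding them by random thinning leaves only $n/\lambda_n$ points. However, a point with a neighbour at distance $\ell\ll h$ can be checked with the better precision $\ell h^{\beta-1}$. About $n(\ell/h)^{d'}$ manifold points have such a neighbour, while only about $\lambda_n(\ell/h)^d$ noise points pass the check. Making the second number equal to one gives the rate.

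Some of our tools have known antecedents. The calibration by an expected number of false alarms follows Desolneux, Moisan \& Morel \cite{DMM}. Local polynomial patches, and classes of manifolds like ours, are used by Aamari \& Levrard \cite{AL19}. Unusually close pairs of design points are exploited for variance estimation by Shen, Gao, Witten \& Han \cite{SGWH}. The lower bound uses a random series with bounded coefficients, as in Gin\'e \& Nickl \cite{GN}, and changes one label at a time, as is usual in exact recovery problems (see Abbe \cite{Abbe}). Our results are statistical, and we make no claim about computational efficiency.

\section{Background}

We fix integers $1\le d'<d$ and real numbers $\beta>1$, $R>0$ and $0<\bar\alpha<1$. Balls $B(x,r)$ are closed. Put $b=\lceil\beta\rceil-1$. We denote by $\|\phi\|_\beta$ the largest of the supremum norms of $\phi,D\phi,\dots,D^b\phi$ and the $(\beta-b)$-H\"older constant of $D^b\phi$, with operator norms for the derivatives.

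\begin{defi}\label{class}
Let $\theta=(d',\beta,L)$, with $L\ge1$. A probability measure $\mu$ belongs to $\mathcal{P}_\theta$ if its support is a compact $d'$-dimensional submanifold $\M\subset B(0,R/2)$ without boundary, and the following conditions hold.
\begin{enumerate}
\item $\mu$ has a density with values in $[1/L,L]$ with respect to the volume measure of $\M$.
\item For each $p\in\M$, with tangent space $T_p$, there is a map $\phi_p:T_p\cap B(0,1/L)\to T_p^\perp$ such that $\phi_p(0)=0$, $D\phi_p(0)=0$, $\|\phi_p\|_\beta\le L$ and
$$\M\cap B(p,1/L)\subset\{p+u+\phi_p(u):u\in T_p\cap B(0,1/L)\}\subset\M.$$
\end{enumerate}
\end{defi}

Let $\mu_R$ be the uniform distribution on $B(0,R)$. We observe an independent sample $\X_n=(X_1,\dots,X_n)$ from $(1-\alpha_n)\mu+\alpha_n\mu_R$, where $0<\alpha_n\le\bar\alpha$. The points drawn from $\mu$ are the \emph{manifold points}, and $I$ is the set of their indices. The others are the \emph{noise points}. If $\mu\in\mathcal{P}_\theta$, then $I=\{i:X_i\in\M\}$ almost surely.

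\begin{defi}
A denoising rule is a measurable, possibly randomized, function of $\X_n$ whose value is a set $\hat I\subset\{1,\dots,n\}$. The points with index in $\hat I$ are said to be kept. The clean yield of the rule is
$$Y(\hat I)=|\hat I|\,\one\{\hat I\subset I\}.$$
\end{defi}

\textbf{Note:} We write $k=d-d'$ and $h=n^{-1/d'}$, so that $\lambda_n=n\alpha_nh^{\beta k}$. The distance to $\M$ is $d_\M$, and $\X_n^{(i)}$ is the sample without $X_i$. The letters $c$ and $C$ stand for positive constants that depend only on $d,\theta,R,\bar\alpha$ and may change from line to line.

\medskip

The charts of Definition \ref{class} give
\begin{equation}\label{mass}
cs^{d'}\le\mu(B(z,s))\le Cs^{d'},\qquad z\in\M,\ 0<s\le1,
\end{equation}
and the upper bound extends to all $z\in\R^d$. Hence a maximal $s$-separated subset of $\M$ has between $cs^{-d'}$ and $Cs^{-d'}$ points. The balls of radius $2s$ around these points cover $\{d_\M\le s\}$, so
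\begin{equation}\label{tube}
\mu_R\{x:d_\M(x)\le s\}\le Cs^k,\qquad s>0.
\end{equation}

\section{Denoising}

\subsection{Eliminating the noise}

A point will be considered for keeping if a smooth patch through it fits almost all of its neighbours. We measure the error of the fit relative to the distance from the point, so that a close neighbour imposes a strong restriction.

\begin{defi}
Let $\mathcal{F}_\theta$ be the set of polynomial maps $F:\R^d\to\R^k$ of degree at most $b$ such that $F(0)=0$, the rows of $DF(0)$ are orthonormal, and $\|D^jF(0)\|\le L$ for $2\le j\le b$. We say that $F$ fits $y$ from $x$ if
$$\|F(y-x)\|\le L\|y-x\|^\beta.$$
\end{defi}

\begin{defi}
Let $r_n=(\log^2n/n)^{1/d'}$ and let $\Y$ be a finite family of points. A map $F\in\mathcal{F}_\theta$ is admissible at $x$ if $B(x,r_n)$ contains more than $d$ points of $\Y$, and $F$ fits from $x$ all but at most $d$ of the points of $\Y$ in $B(x,3r_n)$. The score of $x$ is
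$$\sigma_\theta(x,\Y)=\min\{\|y-x\|:\ y\in\Y\text{ is fitted from $x$ by a map admissible at }x\},$$
with $\min\emptyset=\infty$. We also put
$$V_\theta(x,\Y)=\mu_R\{z:\sigma_\theta(z,\Y)\le\sigma_\theta(x,\Y)\}.$$
\end{defi}

These functions are Borel measurable because $\mathcal{F}_\theta$ is compact. The number $V_\theta(x,\Y)$ is the probability that a new noise point scores at least as well as $x$.

\begin{algo}\label{alg}
$\,$
\begin{enumerate}
\item Choose a level $\eta>0$, a countable set $\Theta$ of triples $\theta$, and weights $w_\theta>0$ with sum one.
\item For each $i$, count the number $N_i$ of points of $\X_n^{(i)}$ outside $B(0,R/2)$.
\item Keep $X_i$ if and only if, for some $\theta\in\Theta$,
$$V_\theta(X_i,\X_n^{(i)})\le\frac{\eta\,w_\theta}{2(1+N_i)}.$$
\end{enumerate}
\end{algo}

The set $\Theta$ and the weights do not depend on $n$. The algorithm does not use $\alpha_n$. If $\Theta$ consists of all triples with rational $\beta$ and integer $L$, it does not use the dimension or the regularity of $\M$ either.

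\begin{teo}\label{valid}
For every probability measure $\mu$ on $\R^d$ and every $n\ge2$, Algorithm \ref{alg} satisfies
$$P(\hat I\not\subset I)\le E|\hat I\setminus I|\le\eta.$$
\end{teo}

\begin{proof}
Given $\X_n^{(i)}$ and $i\notin I$, the point $X_i$ has law $\mu_R$. Then $V_\theta(X_i,\X_n^{(i)})$ is the distribution function of the score evaluated at the score, so it is at most $a$ with probability at most $a$. Summing over $\theta$,
$$P(i\in\hat I\setminus I)\le\frac{\alpha_n\eta}{2}\,E\frac1{1+N_i}.$$
The variable $N_i$ is binomial with parameters $n-1$ and $q\ge\alpha_n(1-2^{-d})\ge\alpha_n/2$. Hence $E(1+N_i)^{-1}=(1-(1-q)^n)/(nq)\le2/(n\alpha_n)$. It remains to sum over $i$.
\end{proof}

\subsection{Keeping the manifold points}

We now bound from below the number of manifold points that survive.

\begin{teo}\label{power}
Let $\theta\in\Theta$. Allow $\eta$ to depend on $n$, provided that $\eta/h^{\beta k}\to\infty$. Then Algorithm \ref{alg} satisfies the following, uniformly in $\mu\in\mathcal{P}_\theta$.
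\begin{enumerate}
\item If $\lambda_n/\eta\to0$, then $P(I\subset\hat I)\to1$.
\item For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$, not depending on $n$, $\alpha_n$ or $\eta$, such that for $n$ large enough
$$P\left(|\hat I\cap I|\ge c_\varepsilon\,n\min\{1,(\eta/\lambda_n)^{d'/d}\}\right)\ge1-\varepsilon.$$
\end{enumerate}
\end{teo}

We need three lemmas before the proof. The first one is deterministic. Given $x$ close to $\M$, fix a point $p\in\M$ nearest to $x$, and write each $y\in B(p,1/L)$ as
$$y=p+u(y)+\phi_p(u(y))+v(y),\qquad u(y)\in T_p,\quad v(y)\in T_p^\perp.$$
These coordinates preserve Lebesgue measure, and $v(y)=0$ if $y\in\M$. Since $x-p\perp T_p$, we have $u(x)=0$ and $v(x)=x-p$. In particular, $\|u(y)\|\le\|y-x\|$ and $\|v(x)\|=d_\M(x)$.

\begin{lema}\label{rigid}
There are constants $\kappa\in(0,1/2]$ and $s_0>0$ with the following property. Let $d_\M(x)\le s\le s_0$ and $F\in\mathcal{F}_\theta$. Assume that each ball $B(z,\kappa s)$, with $z\in\M\cap B(x,2s)$, contains a point of $\M$ that $F$ fits from $x$. Then
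\begin{enumerate}
\item $d_\M(x)\le Cs^\beta$;
\item every $y\in B(x,s)$ that $F$ fits from $x$ satisfies $\|v(y)-v(x)\|\le C\|y-x\|s^{\beta-1}$.
\end{enumerate}
\end{lema}

\begin{proof}
Choose $u_1,\dots,u_m\in B(0,1/2)\subset\R^{d'}$ such that evaluation at these points is injective on the polynomials of degree at most $b$. By continuity, there is $\kappa\in(0,1/2]$ such that the coefficients of any such polynomial $Q$ are bounded by $C\max_j|Q(u_j')|$ whenever $\|u'_j-u_j\|\le\kappa$ for all $j$. Identify $T_p$ isometrically with $\R^{d'}$. Take $s_0\le1/(4L)$ so small that $\|D\phi_p\|\le1$ on $B(0,s_0)$, and put
$$H(u,v)=F(p-x+u+\phi_p(u)+v),\qquad G(u)=H(u,0).$$
On $B(0,s_0)$ we have $\|G\|_\beta\le C$. So the Taylor polynomial $Q$ of $G$ at $0$, of order $b$, satisfies $\|G-Q\|\le Cs^\beta$ and $\|DG-DQ\|\le Cs^{\beta-1}$ on $B(0,s)$.

The points $z_j=p+su_j+\phi_p(su_j)$ lie in $\M\cap B(x,2s)$. Let $y_j\in\M\cap B(z_j,\kappa s)$ be fitted by $F$. Then $\|u(y_j)/s-u_j\|\le\kappa$ and $\|G(u(y_j))\|=\|F(y_j-x)\|\le L(3s)^\beta$. Hence the coefficients of $Q(s\,\cdot)$ are bounded by $Cs^\beta$, and
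\begin{equation}\label{small}
\|G\|\le Cs^\beta,\qquad\|DG\|\le Cs^{\beta-1}\qquad\text{on }B(0,s).
\end{equation}

Let $S_1$ and $S_2$ be the restrictions of $DF(0)$ to $T_p$ and $T_p^\perp$. As $DG(0)$ is the restriction of $DF(p-x)$ to $T_p$, we have $\|S_1\|\le C(s^{\beta-1}+s)$. Moreover, $S_1S_1^{\top}+S_2S_2^{\top}$ is the identity of $\R^k$. For small $s_0$, the singular values of the square matrix $S_2$ are therefore at least $3/4$. On the set $\{\|u\|\le s,\|v\|\le3s\}$ we have $\|\partial_vH-S_2\|\le Cs\le1/4$, so on this set
\begin{equation}\label{inj}
\|H(u,v)-H(u,v')\|\ge\tfrac12\|v-v'\|.
\end{equation}
Since $H(0,v(x))=F(0)=0$, we get $d_\M(x)\le2\|G(0)\|\le Cs^\beta$.

For the second claim, note that $\|u(y)\|\le s$ and $\|v(y)\|\le3s$. For $\|u\|\le s$, (\ref{small}) and the first claim give
$$\|\partial_uH(u,v(x))\|\le\|DG(u)\|+C\|v(x)\|\le Cs^{\beta-1}.$$
Thus $\|H(u(y),v(x))\|\le C\|y-x\|s^{\beta-1}$. Also $\|H(u(y),v(y))\|=\|F(y-x)\|\le L\|y-x\|s^{\beta-1}$. We conclude by (\ref{inj}).
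\end{proof}

To avoid losing a logarithm, we apply this lemma at a scale that varies with $x$. Call $s$ \emph{good at $x$} if each ball $B(z,\kappa s)$, with $z\in\M\cap B(x,2s)$, contains at least $d+2$ manifold points. Define
$$\rho(x)=\min\left(\{r_n\}\cup\{2^jh:\ j=0,1,\dots,\ 2^jh\text{ is good at }x\}\right),$$
and define $\rho^{(i)}(x)$ in the same way from $\X_n^{(i)}$. For $n\ge3$ we have $h\le\rho(x)\le\rho^{(i)}(x)\le r_n$. Let $\G$ be the event that $r_n$ is good at every $x$, and that no ball of radius $3r_n$ contains more than $d$ noise points.

\begin{lema}\label{good}
Uniformly in $\mu\in\mathcal{P}_\theta$, we have $P(\G)\to1$. Moreover, for $q\in\{\beta-1,\beta\}$, $n$ large enough and all $a>0$,
$$\int P\left(d_\M(x)\le a\,\rho^{(i)}(x)^q\right)d\mu_R(x)\le C(ah^q)^k.$$
\end{lema}

\begin{proof}
Let $h\le s\le r_n$. By (\ref{mass}), the number $Z$ of manifold points of $\X_n^{(i)}$ in a ball of radius $\kappa s/2$ centred on $\M$ is binomial with mean at least $cns^{d'}$. Hence $P(Z\le d+1)\le e^{d+1}Ee^{-Z}\le Ce^{-cns^{d'}}$. The set $\M\cap B(x,2s)$ is covered by $C$ such balls, and $\M$ by $Cs^{-d'}$ of them. If one of these balls contains $z$, it is contained in $B(z,\kappa s)$. It follows that
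$$P(\rho^{(i)}(x)>2^jh)\le Ce^{-c2^j},\qquad P(\G^c)\le Cr_n^{-d'}e^{-c\log^2n}+n(Cnr_n^d)^d.$$
The last term bounds the probability that some noise point has $d$ others within distance $6r_n$. It is $n^{1-kd/d'}$ times a constant and a power of $\log n$, so it tends to zero.

For the integral, split the space into the tube $\{d_\M\le ah^q\}$ and the shells $\{a(2^jh)^q<d_\M\le a(2^{j+1}h)^q\}$, $j\ge0$. On the $j$th shell, the event requires $\rho^{(i)}(x)>2^jh$. By (\ref{tube}), the integral is at most $C(ah^q)^k(1+\sum_j2^{(j+1)qk}e^{-c2^j})$.
\end{proof}

\begin{lema}\label{volume}
Let $A(\ell)=\bigcup_{i=1}^n\{x:\sigma_\theta(x,\X_n^{(i)})\le\ell\}$. For $n$ large enough, all $\mu\in\mathcal{P}_\theta$ and all $0<\ell\le r_n$,
$$E\left[\mu_R(A(\ell))\one_\G\right]\le Ch^{\beta k}\min\{1,(\ell/h)^d\}.$$
\end{lema}

\begin{proof}
Suppose that $\G$ holds and $x\in A(\ell)$. There are indices $i\ne j$ and a map $F$, admissible at $x$ for $\X_n^{(i)}$, such that $F$ fits $X_j$ and $\|X_j-x\|\le\ell$. The ball $B(x,r_n)$ contains more than $d$ sample points, so it contains a manifold point, and $d_\M(x)\le r_n$.

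Let $s\le r_n$ be good at $x$. Each ball $B(z,\kappa s)$, with $z\in\M\cap B(x,2s)$, lies in $B(x,3r_n)$ and contains at least $d+1$ manifold points of $\X_n^{(i)}$. At least one of them is fitted by $F$. So Lemma \ref{rigid} applies to every good $s\in[d_\M(x),r_n]$. Taking $s=r_n$ gives $d_\M(x)\le Cr_n^\beta\le h$, because $\beta>1$. We may then take $s=\rho(x)$, and obtain $d_\M(x)\le C\rho(x)^\beta$. Fubini's theorem and Lemma \ref{good} give the bound $Ch^{\beta k}$.

Now let $\ell\le h$. Then $X_j\in B(x,\rho(x))$, so Lemma \ref{rigid} also gives
$$\|v(X_j)-v(x)\|\le C\ell\rho(x)^{\beta-1}.$$
We fix $x$ and consider two cases.

If $X_j$ is a manifold point, then $v(X_j)=0$, and so $d_\M(x)\le C\ell\rho^{(j)}(x)^{\beta-1}$. The variable $\rho^{(j)}(x)$ is independent of $X_j$ and its label. By (\ref{mass}), this case occurs for some $j$ with probability at most
$$Cn\ell^{d'}\,P\left(d_\M(x)\le C\ell\rho^{(1)}(x)^{\beta-1}\right).$$
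By Lemma \ref{good}, the integral of this bound in $x$ is at most $Cn\ell^dh^{(\beta-1)k}=Ch^{\beta k}(\ell/h)^d$.

If $X_j$ is a noise point, it lies in $\{y:\|u(y)\|\le\ell,\ \|v(y)-v(x)\|\le C\ell r_n^{\beta-1}\}$. This is a deterministic set of volume at most $C\ell^dr_n^{(\beta-1)k}$. We sum over $j$ and integrate over $\{d_\M\le Cr_n^\beta\}$. By (\ref{tube}), this case contributes at most $Cn\ell^dr_n^{(2\beta-1)k}$. As $r_n^{2\beta-1}\le h^{\beta-1}$ for large $n$, it obeys the same bound as the first case.
\end{proof}

\begin{proof}[Proof of Theorem \ref{power}]
For $i\in I$, let $\ell_i$ be the distance from $X_i$ to the nearest other manifold point. On $\G$ we have $\ell_i\le r_n$. Put $p=X_i$, let $\pi$ be the orthogonal projection onto $T_p$, and let $Q$ be the Taylor polynomial of $\phi_p$ at $0$ of order $b$. Identifying $T_p^\perp$ isometrically with $\R^k$, the map $F(y)=y-\pi y-Q(\pi y)$ belongs to $\mathcal{F}_\theta$. By Taylor's theorem, it fits from $p$ every point of $\M\cap B(p,1/L)$. On $\G$, and for large $n$, it is therefore admissible at $X_i$ for $\X_n^{(i)}$. Hence
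$$\sigma_\theta(X_i,\X_n^{(i)})\le\ell_i,\qquad V_\theta(X_i,\X_n^{(i)})\le\mu_R(A(\ell_i)).$$

Since $\M\subset B(0,R/2)$, every $N_i$ is at most the total number $N$ of noise points. Fix $\varepsilon\in(0,1)$ and $\ell\le r_n$. By Markov's inequality, with probability at least $1-\varepsilon/2$ neither $1+N$ nor $\mu_R(A(\ell))\one_\G$ exceeds $4/\varepsilon$ times its mean. Suppose that
\begin{equation}\label{cond}
C\varepsilon^{-2}(h^{\beta k}+\lambda_n)\min\{1,(\ell/h)^d\}\le\eta w_\theta,
\end{equation}
with $C$ sufficiently large. Then Lemmas \ref{good} and \ref{volume} show that, with probability at least $1-\varepsilon/2-o(1)$, every manifold point with $\ell_i\le\ell$ is kept.

\begin{enumerate}
\item For each fixed $\varepsilon$ and large $n$, condition (\ref{cond}) holds with $\ell=r_n$. This proves the first claim.

\item For large $n$ we have $h^{\beta k}\le\eta$. So (\ref{cond}) holds with $\ell=\gamma h\min\{1,(\eta/\lambda_n)^{1/d}\}$, where $\gamma\in(0,1)$ is small in terms of $C$, $\varepsilon$ and $w_\theta$. Choose at least $c\ell^{-d'}$ disjoint balls of radius $\ell/2$ centred on $\M$. Let $Z$ be the number of these balls that contain two or more manifold points. Then at least $Z$ manifold points have $\ell_i\le\ell$.

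By (\ref{mass}), and because $n\ell^{d'}\le1$, each ball is counted with probability at least $c(n\ell^{d'})^2$. Therefore
$$EZ\ge cn(\ell/h)^{d'}=c\gamma^{d'}n\min\{1,(\eta/\lambda_n)^{d'/d}\}.$$
This tends to infinity, since $\eta/\lambda_n\ge1/n$. Multinomial counts are negatively associated (Joag-Dev \& Proschan \cite{JP}), so nondecreasing functions of two different counts have nonpositive covariance. Hence $\mathrm{Var}\,Z\le EZ$, and $P(Z\ge EZ/2)\to1$ by Chebyshev's inequality.\qedhere
\end{enumerate}
\end{proof}

\section{Optimality}

A rule may choose which points to keep, so a lower bound must show that the sample locates $\M$ very accurately in only a few places. Perturbing $\M$ in one region would not be enough. We shall make the manifold random everywhere, and at all scales below $h$.

\subsection{A random manifold}

In this subsection $d'\ge2$ and $n$ is large. Let $K=\lfloor\beta\rfloor+1\ge2$. Let $\mathcal{Q}$ be the space of real polynomials on $\R^{d'}$ of degree at most $K$, with the Euclidean norm of the coefficients. For $y_1,\dots,y_m\in\R^{d'}$, put
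$$\omega(y_1,\dots,y_m)=\max\{Q(0):\ Q\in\mathcal{Q},\ \|Q\|\le1,\ Q(y_1)=\dots=Q(y_m)=0\}.$$

\begin{lema}\label{poly}
Let $0\le m\le K$, and let $y_1,\dots,y_m$ be independent and uniform on the unit ball of $\R^{d'}$. Then $P(\omega(y_1,\dots,y_m)\le t)\le Ct^{d'}$ for all $t>0$.
\end{lema}

\begin{proof}
Adding points can only decrease $\omega$, so we take $m=K$. Put $s_i=\|y_i\|$. At the cost of a factor $K!$, we restrict to the event $s_1\le\dots\le s_K$.

The affine function $A_i(y)=s_i-\langle y,y_i\rangle/s_i$ has unit gradient, vanishes at $y_i$ and equals $s_i$ at the origin. Let $\vartheta$ be the angle between $y_1$ and $y_2$. The line through these two points is at distance
$$\frac{s_1s_2\sin\vartheta}{\|y_1-y_2\|}\ge\frac{s_1\sin\vartheta}2$$
from the origin. There is an affine function $A$ with unit gradient that vanishes on this line and equals this distance at the origin. The products $A_1A_2A_3\cdots A_K$ and $AA_3\cdots A_K$ belong to $\mathcal{Q}$, have bounded norms and vanish at every $y_i$. So
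$$\omega\ge c\,s_1\max\{s_2,\sin\vartheta\}\,s_3\cdots s_K.$$

Before the restriction, $s_1,\dots,s_K,\vartheta$ are independent. Each $s_i$ has density $d's^{d'-1}$ on $[0,1]$, and $\vartheta$ has density proportional to $\sin^{d'-2}\vartheta$ on $[0,\pi]$. In particular,
$$E\max\{s,\sin\vartheta\}^{-d'}\le C\int_0^\pi\max\{s,\sin\vartheta\}^{-2}d\vartheta\le C/s.$$
We integrate first in $s_1$, dropping the constraint $s_1\le s_2$. This gives the bound $Ct^{d'}(\max\{s_2,\sin\vartheta\}s_3\cdots s_K)^{-d'}$. Next we integrate in $\vartheta$, and in each of $s_3,\dots,s_K$ over $[s_2,1]$. The result is
$$P(\omega\le t)\le Ct^{d'}\int_0^1s_2^{d'-2}\log^{K-2}(1/s_2)\,ds_2,$$
and the integral is finite because $d'\ge2$.
\end{proof}

Let $\mathbb{T}=\R^{d'}/\mathbb{Z}^{d'}$. This torus embeds in $\R^{d'+1}$ as a two-sided hypersurface, so there is a smooth embedding $\Psi:\mathbb{T}\times[-1,1]^k\to B(0,R/2)$. For $f:\mathbb{T}\to\R^k$ with $\|f\|_\beta\le1/2$, let $\mu_f$ be the law of $\Psi(U,f(U))$, with $U$ uniform on $\mathbb{T}$. The maps $u\mapsto\Psi(u,f(u))$ are uniformly bi-Lipschitz and have uniformly bounded $\mathcal{C}^\beta$ norms. We apply the inverse function theorem to their projections onto the tangent spaces. This gives $L_0=L_0(d,d',\beta,R)$ such that every $\mu_f$ belongs to $\mathcal{P}_{(d',\beta,L)}$ for all $L\ge L_0$.

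For $j\ge0$, let $h_j=2^{-j}/\lceil n^{1/d'}\rceil$ and let $\Gamma_j=h_j\mathbb{Z}^{d'}/\mathbb{Z}^{d'}$. We take $n$ so large that $3dh_0<1/4$, and identify balls of radius at most $3dh_0$ in $\mathbb{T}$ with Euclidean balls. Fix a smooth function $\chi$ on $\R^{d'}$ that equals $1$ on $B(0,d)$ and vanishes outside $B(0,2d)$. Let $\xi_{j,g,l}$ be independent random elements of $\mathcal{Q}$ with density proportional to $(1-\|\xi\|^2)_+^d$. We define the coordinates of $f$ by
\begin{equation}\label{prior}
f_l(u)=a_0\sum_{j\ge0}2^{-j}h_j^\beta\sum_{g\in\Gamma_j}(\chi\,\xi_{j,g,l})\left(\frac{u-g}{h_j}\right),\qquad l=1,\dots,k.
\end{equation}
At each level the supports have bounded overlap, so the $j$th term has $\mathcal{C}^\beta$ norm at most $Ca_02^{-j}$. We fix the constant $a_0>0$ so that $\|f\|_\beta\le1/2$ always holds.

The next result says that a set of small volume, built from the sample, is unlikely to contain a new point of this manifold.

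\begin{prop}\label{predict}
Let $f$ be given by (\ref{prior}). Let $U_0,\dots,U_{n-1}$ be independent, uniform on $\mathbb{T}$ and independent of $f$, and put $W_i=\Psi(U_i,f(U_i))$. Let $A\subset\R^d$ be a jointly measurable random set determined by $W_1,\dots,W_{n-1}$ and by an auxiliary variable independent of $(f,U_0,\dots,U_{n-1})$. Then
$$P(W_0\in A)\le C\left(h^{-\beta k}\,E\mu_R(A)\right)^{d'/d}.$$
\end{prop}

\begin{proof}
Let $J$ be the first level $j$ such that $B(U_0,3dh_j)$ contains at most $K$ of the points $U_1,\dots,U_{n-1}$. It is finite almost surely. For $j\ge1$, a union bound over sets of $K+1$ points gives
$$P(J=j)\le(Cnh_{j-1}^{d'})^{K+1}\le C2^{-jd'(K+1)},$$
and the final bound is trivial for $j=0$. Let $\omega$ be evaluated at the points $(U_i-U_0)/(3dh_J)$, for those $i\ge1$ with $U_i\in B(U_0,3dh_J)$. Given $U_0$, $J$ and the set of these indices, the points are independent and uniform on the unit ball. Put $\Omega=2^{-J(\beta+1)}\omega$. By Lemma \ref{poly}, and because $K>\beta$,
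\begin{equation}\label{tail}
P(\Omega\le t)\le C\sum_{j\ge0}2^{-jd'(K+1)}\left(2^{j(\beta+1)}t\right)^{d'}\le Ct^{d'}.
\end{equation}

We now find a direction in the coefficients that moves $W_0$ and leaves the other points fixed. Let $Q$ attain the maximum defining $\omega$. It is unique, since $\omega>0$ almost surely. Let $g\in\Gamma_J$ be nearest to $U_0$, and put $z_0=(U_0-g)/h_J$, so that $\|z_0\|\le d$. Let $e\in\mathcal{Q}$ be the polynomial $z\mapsto Q((z-z_0)/(3d))$ divided by its norm. Then
\begin{equation}\label{move}
(\chi e)(z_0)\ge c\omega,\qquad(\chi e)\left(\frac{U_i-g}{h_J}\right)=0\quad\text{for all }i\ge1.
\end{equation}
Indeed, the factor $e$ vanishes if $U_i\in B(U_0,3dh_J)$, and the factor $\chi$ vanishes otherwise. Note that $J$, $g$ and $e$ depend only on $U_0,\dots,U_{n-1}$.

Write $\xi_{J,g,l}=\zeta_l+\tau_le$, with $\zeta_l\perp e$. Let $\mathcal{H}$ be the $\sigma$-field generated by $U_0,\dots,U_{n-1}$, the auxiliary variable, $\zeta_1,\dots,\zeta_k$, and all the coefficients with first two indices different from $(J,g)$. By (\ref{move}), the points $W_1,\dots,W_{n-1}$ are $\mathcal{H}$-measurable, and so is $A$.

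Given $\mathcal{H}$, the variables $\tau_l$ are independent. Their densities are proportional to $(\delta_l^2-\tau^2)_+^d$, where $\delta_l^2=1-\|\zeta_l\|^2$, and so are bounded by $C/\delta_l$. Moreover, $f_l(U_0)$ is the sum of an $\mathcal{H}$-measurable variable and $a_02^{-J}h_J^\beta e(z_0)\tau_l$. The coefficient of $\tau_l$ is at least $ch^\beta\Omega$. Thus, with $\delta=\min_l\delta_l$, the conditional density of $f(U_0)$ is at most $C(h^\beta\Omega\delta)^{-k}$.

We have $\delta\ge\delta_*:=\min_l(1-\|\xi_{J,g,l}\|^2)^{1/2}$. The variable $\delta_*$ is independent of $U_0,\dots,U_{n-1}$, and $E\delta_*^{-d'}\le C$ by the choice of the density of the coefficients. So (\ref{tail}) gives $P(\Omega\delta\le t)\le Ct^{d'}$. Splitting on this $\mathcal{H}$-measurable event, we get for every $t>0$
$$P(W_0\in A)\le Ct^{d'}+C(h^\beta t)^{-k}\,E\int_{[-1,1]^k}\one\{\Psi(U_0,v)\in A\}\,dv.$$
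As $U_0$ is uniform and independent of $A$, the last expectation is the expected volume of $\Psi^{-1}(A)$. This is at most $CE\mu_R(A)$. We conclude by taking $t^d=h^{-\beta k}E\mu_R(A)$, or by letting $t\to0$ if this number is zero.
\end{proof}

\subsection{The cost of denoising}

We write $\bar P$ and $\bar E$ for probability and expectation when $f$ is drawn from (\ref{prior}) and the sample is then drawn with $\mu=\mu_f$.

\begin{teo}\label{lower}
Let $d'\ge2$. For $n$ large enough, every denoising rule satisfies
$$\bar EY(\hat I)\le Cn\left(\frac{\bar P(\hat I\not\subset I)}{\lambda_n}\right)^{d'/d}
\qquad\text{and}\qquad
\bar E|\hat I\cap I|\le Cn\left(\frac{\bar E|\hat I\setminus I|}{\lambda_n}\right)^{d'/d}.$$
\end{teo}

\begin{proof}
Given $f$, draw $W_1,\dots,W_n$ independently from $\mu_f$. Independently, draw the set $I$ and points $W'_1,\dots,W'_n$ from $\mu_R$. Put $X_i=W_i$ if $i\in I$, and $X_i=W_i'$ otherwise.

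Let $A_i$ be the set of points $x$ such that, when $X_i$ is replaced by $x$, the output of the rule satisfies $i\in\hat I\subset I\cup\{i\}$. This set depends only on the other observations, their labels and the randomization of the rule. Therefore
$$\bar P(i\in\hat I\subset I)=(1-\alpha_n)\bar P(W_i\in A_i),\qquad
\bar P(\hat I\setminus I=\{i\})=\alpha_n\bar E\mu_R(A_i).$$
The events in the second identity are disjoint for different $i$, so $\alpha_n\sum_i\bar E\mu_R(A_i)\le\bar P(\hat I\not\subset I)$. We apply Proposition \ref{predict}, with $W_i$ in the role of $W_0$, and then Jensen's inequality:
$$\bar EY(\hat I)\le C\sum_{i=1}^n\left(h^{-\beta k}\bar E\mu_R(A_i)\right)^{d'/d}
\le Cn\left(\frac{\bar P(\hat I\not\subset I)}{n\alpha_nh^{\beta k}}\right)^{d'/d}.$$

For the second inequality, define $A_i$ by the sole requirement $i\in\hat I$. Then $\bar E|\hat I\cap I|\le\sum_i\bar P(W_i\in A_i)$ and $\bar E|\hat I\setminus I|=\alpha_n\sum_i\bar E\mu_R(A_i)$, and the same computation applies.
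\end{proof}

We can now answer the question of the introduction. The suprema below are over denoising rules, which are allowed to know $\theta$ and $\alpha_n$. The symbol $\asymp$ means that the ratio of the two sides lies between $c$ and $C$ for $n$ large enough.

\begin{teo}\label{main}
Let $1\le d'<d$, $\beta>1$ and $0<\alpha_n\le\bar\alpha<1$. Let $\theta=(d',\beta,L)$, with $L\ge L_0$ if $d'\ge2$, and let $\lambda_n=\alpha_nn^{1-\beta(d-d')/d'}$.
\begin{enumerate}
\item The probability of exact denoising, $\sup_{\hat I}\inf_{\mu\in\mathcal{P}_\theta}P(\hat I=I)$, tends to $1$ if and only if $\lambda_n\to0$. It tends to $0$ if $\lambda_n\to\infty$.
\item The best clean yield is
$$\sup_{\hat I}\inf_{\mu\in\mathcal{P}_\theta}EY(\hat I)\asymp n(1+\lambda_n)^{-d'/d}.$$
\item Let $\inf_n\eta_n>0$. Among the rules with $E|\hat I\setminus I|\le\eta_n$ for all $\mu\in\mathcal{P}_\theta$,
$$\sup_{\hat I}\inf_{\mu\in\mathcal{P}_\theta}E|\hat I\cap I|\asymp n\min\{1,(\eta_n/\lambda_n)^{d'/d}\}.$$
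\end{enumerate}
In each case, Algorithm \ref{alg} with a suitable level attains the result whenever $\theta\in\Theta$.
\end{teo}

\begin{proof}
The positive statements follow from Theorems \ref{valid} and \ref{power}. For the first we take $\eta=(\lambda_n+h^{\beta k})^{1/2}$. For the second we take $\eta=\varepsilon=1/4$, so that with probability at least $1/2$ the output is free of noise and has the required size. For the third we take $\eta=\eta_n$ and $\varepsilon=1/2$.

We turn to the negative statements. If $d'=1$, then $\lambda_n\le n^{1-\beta}\to0$, and the bound $|\hat I|\le n$ is all that is needed. Let $d'\ge2$. Since every $\mu_f$ belongs to $\mathcal{P}_\theta$, the upper bounds in the second and third statements follow from Theorem \ref{lower} and $|\hat I|\le n$.

Finally, take any sequence of rules and put $\pi_n=\inf_\mu P(\hat I=I)$. We have $|I|\ge(1-\bar\alpha)n/2$ with probability tending to one, so $\bar EY(\hat I)\ge cn(\pi_n-o(1))$. Also $\bar P(\hat I\not\subset I)\le1-\pi_n$. Theorem \ref{lower} now gives
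$$\pi_n-o(1)\le C\left(\frac{1-\pi_n}{\lambda_n}\right)^{d'/d}.$$
Hence $\pi_n\to1$ implies $\lambda_n\to0$, and $\lambda_n\to\infty$ implies $\pi_n\to0$.
\end{proof}

\begin{ex}
For a curve in $\R^4$, the case worked out in \cite{PO}, condition (\ref{old}) requires $\alpha_n\sim n^{-y}$ with $y>1/2$. By Theorem \ref{main}, a curve in any $\R^d$ can be denoised exactly under any fixed proportion of noise. For $\beta=2$, this is possible precisely when $d'<2d/3$.
\end{ex}

\begin{ex}
Surfaces in $\R^3$ with $\beta=2$ are a critical case, since $\lambda_n=\alpha_n$. Exact denoising is possible if and only if $\alpha_n\to0$, however slowly. With a fixed proportion of noise, a positive fraction of the sample can still be kept free of noise, with any prescribed probability less than one.
\end{ex}

\begin{ex}
For hypersurfaces in $\R^d$, $d\ge4$, with $\beta=2$ and a fixed proportion of noise, the best clean yield is of order $n^{3/d}$. If instead $\alpha_n=n^{-y}$ and $d=4$, exact denoising is possible if and only if $y>1/3$, whereas (\ref{old}) requires $y>9/10$.
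\end{ex}

\end{document}
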